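# A short proof, and a correction, of the Gilat–Hill theorem on confidence intervals for quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilat and Hill (1996) constructed order-statistic intervals, indexed by $\gamma\in(2,\frac52)$, which converge almost surely to the $\beta$-quantile interval of an arbitrary distribution, $0<\beta<1$. This convergence, its rate for almost every $\beta$, and the binomial coverage bound are proved here by a short elementary argument, with no reweighted empirical distributions and no law of the iterated logarithm. Their asymptotic coverage formula is false as printed: for continuous distributions it holds only when $\beta=\frac13$ and $\gamma>\frac73$. It is replaced by a formula valid for all these $\beta$ and $\gamma$, which is asymptotically exact for continuous distributions and an asymptotic lower bound for the others.

*Keywords:* Quantile intervals; Order statistics; Strong consistency; Coverage probability; Binomial tails

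## 1. Introduction

Let $X_1,X_2,\dots$ be iid with an arbitrary distribution function $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the first $n$ observations in increasing order. For $0<\beta<1$, the problem considered in this note is to estimate the *quantile interval*

$$I_\beta=[q(\beta),Q(\beta)],\qquad q(\beta)=\inf\{x:F(x)\ge\beta\},\quad Q(\beta)=\sup\{x:F(x)\le\beta\},$$

by a random closed interval $I_{\beta,n}=I_{\beta,n}(X)$ computed from $X=(X_1,\dots,X_n)$. Following Gilat and Hill (1996), such an estimator is called

- *permutation-invariant* if it depends only on the order statistics;
- *linear* if $I_{\beta,n}(cX+d)$ equals $cI_{\beta,n}(X)+d$ for $c\ge0$, and $cI_{1-\beta,n}(X)+d$ for $c<0$;
- *distribution-free* if its construction does not involve $F$;
- *sample-ranged* if it lies in $[X_{1:n},X_{n:n}]$.

**Remark.** Gilat and Hill do not mention the sign of $c$. The exchange of $\beta$ and $1-\beta$ for $c<0$ is unavoidable, since the quantile interval itself transforms in this way.

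Intervals between two order statistics have a long history. Scheffé and Tukey (1945) extended their binomial confidence levels to arbitrary $F$ by a reduction to uniform variables. Feldman and Tucker (1966) studied the oscillation of the sample quantile when $I_\beta$ is not a single point, and estimated its endpoints consistently by order statistics of displaced rank. More recently, Howard and Ramdas (2022) gave quantile intervals that are valid for all sample sizes at once. The property of interest here is the following.

**Definition.** The intervals $I_{\beta,n}$ are *strongly consistent* if, almost surely, $\limsup I_{\beta,n}=\liminf I_{\beta,n}=I_\beta$ as sets.

Gilat and Hill obtain this property by identifying their endpoints with quantiles of two reweighted empirical distribution functions, expanding those functions by the law of the iterated logarithm, and inverting the expansions. Their rates use, in addition, Lebesgue's differentiation theorem and the central limit theorem. I know of no other published proof.

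The purpose of this note is to show that none of these tools is needed. After the reduction to uniform variables, the endpoints lie on opposite sides of $\beta$, at a known distance which exceeds their random fluctuations, and monotonicity of $q$ does the rest. The standard facts used are the Borel–Cantelli lemma and, for the coverage asymptotics only, Stirling's formula and

$$1-\Phi(w)\sim \frac{e^{-w^2/2}}{w\sqrt{2\pi}}\qquad(w\to\infty),\tag{1}$$

where $\Phi$ is the standard normal distribution function. One clause of the original theorem is false, so it is corrected rather than reproved. All the others are proved in full.

## 2. Main theorem and examples

**Definition** (Gilat and Hill, 1996). For $\gamma\in(2,\frac52)$, $\beta\in(0,1)$ and $n\ge1$, put

$$a=n^{\gamma-1}+\frac n2-\Big[\Big(n^{\gamma-1}+\frac n2\Big)^2-2\beta n^\gamma\Big]^{1/2},\qquad b=\Big[\Big(n^{\gamma-1}-\frac n2\Big)^2+2\beta n^\gamma\Big]^{1/2}-n^{\gamma-1}+\frac n2,$$

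$$r=\lceil a\rceil,\qquad s=\lfloor b\rfloor+1,\qquad I^*_{\beta,n}=[X_{r:n},X_{s:n}].$$

Below, $\lambda$ is Lebesgue measure, $x_n\sim y_n$ means $x_n/y_n\to1$, and, as in the original theorem, $x_n\approx y_n$ means $1-x_n\sim1-y_n$. Write

$$D(x,t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t},\qquad w_n(x)=\sqrt{2nD(x,\beta)},\qquad z_n=\tfrac12\sqrt{\beta(1-\beta)}\;n^{5/2-\gamma}.$$

**Theorem 1.** *Let $\gamma\in(2,\frac52)$ and let $F$ be arbitrary. For every $\beta\in(0,1)$, the intervals $I^*_{\beta,n}$ are permutation-invariant, linear, sample-ranged, distribution-free and strongly consistent. Furthermore:*

(i) *for almost every $\beta\in(0,1)$, $\lambda(I^*_{\beta,n}\,\Delta\, I_\beta)=O(n^{2-\gamma})$ a.s.;*

(ii) *for every $\beta\in(0,1)$ and every $n$,*

$$P(I^*_{\beta,n}\supset I_\beta)\ \ge\ B_n:=\sum_{j=\lceil a\rceil}^{\lfloor b\rfloor}\binom nj\beta^j(1-\beta)^{n-j};$$

(iii) *for every $\beta\in(0,1)$,*

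$$B_n\approx\Phi(w_n(a/n))+\Phi(w_n(b/n))-1,\qquad w_n(a/n)\sim w_n(b/n)\sim z_n.$$

*The rate in* (i) *is attained by the uniform distribution. Every continuous $F$ gives equality in* (ii), *and so attains the rate in* (iii).

**Remarks.** Part (iii) replaces clause (ii)′ of Gilat and Hill, which asserts for all $F$ and $\beta$ that

$$P(I^*_{\beta,n}\supset I_\beta)\approx 2\Phi\Big(\frac{\beta^2}{\sqrt{\beta(1-\beta)}}\,n^{5/2-\gamma}\Big)-1.\tag{2}$$

By (ii) and (iii), the two sides of (2) always tend to 1, so their difference and their ratio behave as expected. But the stated relation between the error probabilities fails for a point mass, where the left side equals 1. Assuming continuity does not rescue it.

**Corollary 2.** *Let $F$ be continuous, $\beta\in(0,1)$ and $\gamma\in(2,\frac52)$.*

(a) *The relation $P(I^*_{\beta,n}\supset I_\beta)\approx2\Phi(z_n)-1$ holds if $\gamma>\frac73$, and fails if $\gamma\le\frac73$ and $\beta\ne\frac12$.*

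(b) *Formula* (2) *holds if and only if $\beta=\frac13$ and $\gamma>\frac73$.*

The discrepancy has three sources. In Lemma 3.1 of Gilat and Hill, the second-order terms of $a$ and $b$ carry $\beta^2$ in place of $\beta(1-\beta)$. A factor $\frac12$ is then lost in (2). Finally, the central limit theorem does not control the relative error of a vanishing tail.

**Example 2.1.** Take $\gamma=\frac94$, $\beta=\frac12$ and $n=100$, so that $I^*_{\beta,n}=[X_{47:100},X_{54:100}]$. For continuous $F$ the coverage probability is

$$2^{-100}\sum_{j=47}^{53}\binom{100}{j}=0.5158\ldots$$

Formula (2) gives about $0.886$, which is the value in Table 1 of Gilat and Hill.

## 3. Proof of Theorem 1

Throughout, put

$$\varepsilon=\tfrac12n^{2-\gamma},\qquad \sigma=\sqrt{\beta(1-\beta)},\qquad u=a/n,\qquad v=b/n.$$

Then $z_n=\sigma\varepsilon\sqrt n$. The assumption $2<\gamma<\frac52$ is used only through $\varepsilon\to0$ and $n\varepsilon^2/\log n\to\infty$.

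**Lemma 3.1.** *The numbers $u,v$ are the unique solutions in $(0,1)$ of*

$$\beta-u=\varepsilon u(1-u),\qquad v-\beta=\varepsilon v(1-v).\tag{3}$$

*Consequently $1\le r\le s\le n$ and $\beta-u\sim v-\beta\sim\sigma^2\varepsilon$.*

**Proof.** By the quadratic formula, $u$ is the smaller root of $t+\varepsilon t(1-t)=\beta$, and $v$ is the larger root of $t-\varepsilon t(1-t)=\beta$. Both left sides equal $0$ at $t=0$ and $1$ at $t=1$. The first is concave and the second convex, so these are the roots in $(0,1)$. Now (3) gives $0<u<\beta<v<1$ and $u,v\to\beta$, and the remaining claims follow. $\square$

Let $U_1,U_2,\dots$ be iid uniform on $(0,1)$, and let $S_n(t)=\#\{i\le n:U_i\le t\}$. Both probability estimates below come from the identity

$$P(S_n(t)=j)=c_{n,j}\,e^{-nD(j/n,\,t)},\qquad c_{n,j}=\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j},\tag{4}$$

valid for $0<t<1$ and $0\le j\le n$ (with $0^0=1$ and $0\log0=0$). It is familiar from the method of types (Cover and Thomas, 2006, Chapter 11). Note that $c_{n,j}\le1$, because it is a binomial probability. Also, $D(\cdot,t)$ and its derivative vanish at $t$, and its second derivative is $1/(x(1-x))\ge4$. Hence

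$$D(x,t)\ge2(x-t)^2,\qquad D(x,\beta)\sim\frac{(x-\beta)^2}{2\sigma^2}\quad(x\to\beta).\tag{5}$$

The next lemma is classical, and its proof uses a crude form of the bound of Hoeffding (1963).

**Lemma 3.2.** *Almost surely, $\max_{k\le n}|U_{k:n}-k/n|=o(\varepsilon)$.*

**Proof.** Let $\delta=\sqrt{2(\log n)/n}$, which is $o(\varepsilon)$. By (4) and (5), for $0<t<1$,

$$P(|S_n(t)/n-t|\ge\delta)\le(n+1)e^{-2n\delta^2}=(n+1)n^{-4}.$$

If $|U_{k:n}-k/n|>\delta$, then the event on the left occurs for one of the two points $t=k/n\pm\delta$, and that point lies in $(0,1)$. So the maximum exceeds $\delta$ with probability at most $2n(n+1)n^{-4}$. This is summable, and the Borel–Cantelli lemma applies. $\square$

Part (i) needs only a local Lipschitz bound. It is obtained by the usual covering argument for the one-dimensional Hardy–Littlewood maximal inequality.

**Lemma 3.3.** *For almost every $\beta\in(0,1)$ there is an $M<\infty$ such that $q(y)-q(x)\le M(y-x)$ whenever $x<\beta<y$ are close enough to $\beta$.*

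**Proof.** Fix $0<c<d<1$, and let $G_M$ be the union of the intervals $(x,y)\subset(c,d)$ with $q(y)-q(x)>M(y-x)$. Any compact subset of $G_M$ has a minimal finite cover by such intervals. Taken alternately from left to right, they form two disjoint families, each of total length at most $(q(d)-q(c))/M$ since $q$ is nondecreasing. Thus $\lambda(G_M)\le2(q(d)-q(c))/M$. An exceptional $\beta\in(c,d)$ belongs to every $G_M$. $\square$

The last lemma is needed only for (iii). Its conclusion is known (Zhu, Li and Hayashi, 2022, Corollary 2.3), and Alfers and Dinges (1984) and Zubkov and Serov (2013) give finite-sample inequalities of the same form. The direct proof below uses the classical comparison with a geometric series (Feller, 1968, Section VI.3; Bahadur, 1960).

**Lemma 3.4.** *Suppose $x_n-\beta\sim\sigma^2\varepsilon$, and let $k=k_n$ be integers with $|k-nx_n|\le1$. Then $w_n(x_n)\sim z_n$ and $P(S_n(\beta)\ge k)\sim1-\Phi(w_n(x_n))$.*

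**Proof.** The first claim follows from (5). For the second, let $p_j=P(S_n(\beta)=j)$ and $m=\lceil\sqrt n\rceil$, so that $m=o(n\varepsilon)$ and $m\varepsilon\to\infty$. The ratios

$$\rho_j=\frac{p_{j+1}}{p_j}=\frac{(n-j)\beta}{(j+1)(1-\beta)}=1-\frac{j+1-(n+1)\beta}{(j+1)(1-\beta)}$$

decrease in $j$, and the last expression shows that $1-\rho_k\sim1-\rho_{k+m}\sim\varepsilon$. For large $n$, therefore,

$$p_k\,\frac{1-\rho_{k+m}^{\,m}}{1-\rho_{k+m}}\le P(S_n(\beta)\ge k)\le\frac{p_k}{1-\rho_k}.$$

Since $m\varepsilon\to\infty$, both bounds are asymptotic to $p_k/\varepsilon$.

Stirling's formula gives $c_{n,k}\sim1/(\sigma\sqrt{2\pi n})$. The derivative of $D(\cdot,\beta)$ tends to $0$ at $\beta$, so $nD(k/n,\beta)=nD(x_n,\beta)+o(1)$. By (4),

$$\frac{p_k}{\varepsilon}\sim\frac{e^{-w_n(x_n)^2/2}}{z_n\sqrt{2\pi}},$$

and (1) completes the proof. $\square$

**Proof of Theorem 1.** The ranks $r,s$ lie in $\{1,\dots,n\}$ and depend only on $n,\beta,\gamma$. This gives the four structural properties, apart from linearity for $c<0$. For that case, (3) shows that replacing $\beta$ by $1-\beta$ turns $(u,v)$ into $(1-v,1-u)$. Hence it turns $(r,s)$ into $(n+1-s,\,n+1-r)$, as required.

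Recall that $q(t)\le x$ if and only if $t\le F(x)$. It follows that $q$ is nondecreasing, that

$$q(\beta-)=q(\beta),\qquad q(\beta+)=Q(\beta),\tag{6}$$

and that $q(U_i)$ has distribution $F$. We may therefore take $X_i=q(U_i)$, so that

$$I^*_{\beta,n}=[\,q(U_{r:n}),\,q(U_{s:n})\,].$$

Since $r/n$ and $s/n$ are within $1/n=o(\varepsilon)$ of $u$ and $v$, Lemmas 3.1 and 3.2 give, almost surely and for all $\beta$ at once,

$$U_{r:n}=\beta-(\sigma^2+o(1))\varepsilon,\qquad U_{s:n}=\beta+(\sigma^2+o(1))\varepsilon.\tag{7}$$

Thus $U_{r:n}\to\beta$, eventually strictly from the left, and $U_{s:n}\to\beta$, eventually strictly from the right. By (6), $I^*_{\beta,n}$ eventually contains $I_\beta$, and its endpoints converge to those of $I_\beta$. This proves strong consistency.

For (i), take $\beta$ and $M$ as in Lemma 3.3. By (7), for large $n$,

$$\lambda(I^*_{\beta,n}\,\Delta\,I_\beta)\le q(U_{s:n})-q(U_{r:n})\le M(U_{s:n}-U_{r:n})\sim M\sigma^2n^{2-\gamma}.$$

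For the uniform distribution, $q(t)=t$, and both inequalities are equalities with $M=1$.

For (ii), the event

$$E=\{U_{r:n}\le\beta<U_{s:n}\}=\{r\le S_n(\beta)\le s-1\}$$

has probability $B_n$, and by (6) it implies $I^*_{\beta,n}\supset I_\beta$. If $F$ is continuous, then $F(q(t))=t$, so $q$ is strictly increasing. Then $q(\beta)\in I^*_{\beta,n}$ forces $U_{r:n}\le\beta\le U_{s:n}$, which is $E$ up to a null set. Hence equality holds.

For (iii), write

$$1-B_n=P(S_n(\beta)\ge s)+P(n-S_n(\beta)\ge n-r+1).$$

Apply Lemma 3.4 to the first term with $x_n=v$. Since $n-S_n(\beta)$ has the law of $S_n(1-\beta)$, apply it to the second term with $1-\beta$ in place of $\beta$ and $x_n=1-u$. As $D(1-u,1-\beta)=D(u,\beta)$, this yields $w_n(u)\sim w_n(v)\sim z_n$ and

$$1-B_n\sim\big(1-\Phi(w_n(u))\big)+\big(1-\Phi(w_n(v))\big).\qquad\square$$

It remains to compare (iii) with the printed formula. This comparison plays no part in the proof of the theorem.

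**Proof of Corollary 2.** The coverage probability is $B_n$. By (3), $h=v-\beta$ satisfies $h=\sigma^2\varepsilon+(1-2\beta)\sigma^2\varepsilon^2+O(\varepsilon^3)$. The same holds for $h=u-\beta$ with $-\varepsilon$ in place of $\varepsilon$. Substitute these in the Taylor expansion

$$D(\beta+h,\beta)=\frac{h^2}{2\sigma^2}-\frac{(1-2\beta)h^3}{6\sigma^4}+O(h^4).$$

With $\kappa=\frac56(1-2\beta)\sigma^2$, the result is

$$nD(v,\beta)=\tfrac12z_n^2+\theta_+,\qquad nD(u,\beta)=\tfrac12z_n^2+\theta_-,\qquad\theta_\pm=(\pm\kappa+O(\varepsilon))\,n\varepsilon^3.$$

By (iii) and (1),

$$\frac{1-B_n}{2(1-\Phi(z_n))}\sim\frac{e^{-\theta_+}+e^{-\theta_-}}2.$$

Now $n\varepsilon^3=n^{7-3\gamma}/8$, so the right side tends to $1$ if $\gamma>\frac73$. If $\beta\ne\frac12$, then $\kappa\neq0$, and it tends to $\cosh(\kappa/8)>1$ for $\gamma=\frac73$ and to $\infty$ for $\gamma<\frac73$. This proves (a).

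The argument of $\Phi$ in (2) is $\tau z_n$, where $\tau=2\beta/(1-\beta)$. By (iii) and (1),

$$\log(1-B_n)\sim-\tfrac12z_n^2,\qquad\log\big(2-2\Phi(\tau z_n)\big)\sim-\tfrac12\tau^2z_n^2.$$

So (2) requires $\tau=1$, that is, $\beta=\frac13$. For this $\beta$, (2) is the relation in (a), and (b) follows. $\square$
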